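# The Price of Adaptivity in Smoothed Online Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab, Roughgarden and Shetty showed that $T$ vectors from the unit ball of $\mathbb R^n$ can be signed online with discrepancy $O(\log^2(nT/\sigma))$ when they are drawn from adaptively chosen $\sigma$-smooth isotropic distributions. We determine how far this bound can be improved. Write $L=\ln(e/\sigma)$, and let $C$ be a large absolute constant.

- **A separation.** On a finite set of unit vectors, a $(1-o(1))$-smooth isotropic adversary forces discrepancy $\Omega(\log T)$. Oblivious adversaries can force only $O(\sqrt{\log T})$, even without smoothness or isotropy.

- **General domains.** For $T\ge n^C$ and $\sigma\le 1/2$, the optimal discrepancy under the worst base measure is
$$\Theta\Big(\sqrt{\ln T\ln n}+\sqrt{L\ln(1+n/L)}\Big).$$

- **The Euclidean ball.** For $T\ge n^C$ and the uniform base measure, the optimal discrepancy is
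$$\Theta\Big(\sqrt{\min\{n,L\}}\,\big(1+\sqrt{\ln T\ln n/n}\,\big)\Big),$$
provided that $\sigma\le1/\ln T$ or $n\ge\ln T\ln n$.

The lower bounds hold for randomized algorithms, and the matching algorithms are deterministic.

## 1 Introduction

**Smoothed online discrepancy.** Vectors $X_1,\dots,X_T$ from the Euclidean unit ball $B^n$ arrive one at a time. Each must receive a sign $\epsilon_t\in\{\pm1\}$ before the next arrives. The aim is to minimize
$$\mathrm{disc}=\max_{t\le T}\|d_t\|_\infty,\qquad d_t=\sum_{s\le t}\epsilon_sX_s .$$
An adversary who sees the signs forces polynomial growth by staying orthogonal to $d_{t-1}$. Against an oblivious adversary, who fixes the sequence in advance, the optimum is $\Theta(\sqrt{\log T})$ [KRR24, AA26].

Haghtalab, Roughgarden and Shetty [HRS21] studied an adversary who sees the signs but must draw each vector from a smooth isotropic distribution. They obtained discrepancy $O(\log^2(nT/\sigma))$ and showed that isotropy cannot be dropped.

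**Does smoothness remove the cost of adaptivity?** The coupling of [HRS21] compares $T$ adaptive rounds with roughly $T/\sigma$ oblivious ones. For regret and dispersion it nearly recovers the oblivious guarantees, so one might expect the true discrepancy to be $O(\sqrt{\log(T/\sigma)})$. To our knowledge, the $\log^2$ bound has not been improved, and no lower bound has ruled out this guess. We show that the guess is false and find the correct rate.

**Our approach: placing variance on rare events.** Isotropy obliges the adversary to supply variance along the gradient of any potential. It can meet this obligation with a rare event and otherwise move almost tangentially to a level set, where curvature raises the potential under either sign. Smoothness limits how rare that event can be. Our adversaries exploit this trade-off, and our algorithms use a potential whose curvature is tuned to it.

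### 1.1 Overview of the Results

Throughout, $n\ge2$ and $L=\ln(e/\sigma)$. All implicit constants are absolute.

**Definition 1.1.** Fix a probability measure $\mu$ on $B^n$, called the *base measure* and known to the algorithm. A distribution $\mathcal D$ is *$\sigma$-smooth* if $\mathcal D(A)\le\mu(A)/\sigma$ for every measurable $A$. It is *isotropic* if $\mathbb E_{\mathcal D}[XX^\top]=cI$ for some $c\ge0$. A *$(\mu,\sigma)$-adversary* chooses a $\sigma$-smooth isotropic distribution in each round, as a function of all earlier vectors and signs.

The definition of smoothness in [HRS21] allows any domain with a uniform distribution, and their discrepancy upper bound uses no geometry of that domain. Their lower bound lives on the full ball. We treat both settings, and allow arbitrary base measures as in [BDGR22]. Put
$$\Gamma=\sqrt{\ln T\ln n}+\sqrt{L\ln(1+n/L)},\qquad \Gamma_{\rm ball}=\sqrt{\min\{n,L\}}\left(1+\sqrt{\frac{\ln T\ln n}{n}}\right).$$

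| Setting, with $\sigma=1/T$ | Oblivious | Adaptive, [HRS21] | Adaptive, this paper |
|---|---|---|---|
| Worst domain, $n=\sqrt T$ | $O(\sqrt{\log T})$ | $O(\log^2T)$ | $\Theta(\log T)$ |
| Ball, $n=\lceil\ln T\rceil$ | $O(\sqrt{\log T})$ | $O(\log^2T)$ | $\Theta(\sqrt{\log T\log\log T})$ |
| Ball, $\ln^3T\le n\le T^{1/C}$ | $O(1)$ | $O(\log^2T)$ | $\Theta(\sqrt{\log T})$ |

*Table 1: Three instances of the results. Sources for the oblivious column are given in Appendix A.*

**A separation.** Adaptivity is costly even when $\sigma$ tends to one.

**Theorem 2.2** (Informal). *On a finite domain of unit vectors, a $(1-n^{-1/3})$-smooth isotropic adversary forces discrepancy $\Omega(\log T)$ in $T=n^2$ rounds.*

**The Euclidean ball.** In high dimension the answer depends on $\sigma$ alone.

**Theorems 3.1 and 3.2** (Informal). *Let $T\ge n^C$, and suppose that $\sigma\le1/\ln T$ or $n\ge\ln T\ln n$. The optimal discrepancy on the ball is $\Theta(\Gamma_{\rm ball})$.*

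**General domains.** The square in the bound of [HRS21] can always be removed. By Theorem 2.2, the exponent cannot be lowered further.

**Theorems 4.1 and 4.2** (Informal). *Let $T\ge n^C$ and $\sigma\le1/2$. Every base measure admits discrepancy $O(\Gamma)$, and some base measure requires $\Omega(\Gamma)$.*

The proofs also show that isotropy alone, with no smoothness, gives $\Theta(\sqrt n+\sqrt{\ln T\ln n})$ for $T\ge n^C$. We do not determine the full rates for $T<n^C$, or the rate on the ball when both $\sigma>1/\ln T$ and $n<\ln T\ln n$. Constants are not optimized.

## 2 Overview of the Techniques and Analysis

This section sets up one framework for the lower bounds and one for the algorithms. The longer verifications are in Appendix B.

### 2.1 The Escape Lemma

Each of our adversaries makes a bounded potential grow in expectation until the discrepancy vector leaves a given region.

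**Lemma 2.1.** *Let $Q\subseteq\mathbb R^n$, let $\Psi$ be a function with $\Psi\ge\psi>0$, and let $\gamma\in(0,1]$. Suppose that for each $x\in Q$ there is a distribution $\mathcal G_x$ under which*
$$\mathbb E\min_\pm\Psi(x\pm X)\ge(1+\gamma)\Psi(x),\qquad \Psi(x\pm X)\le N\psi\ \text{ almost surely}.$$
*Suppose also that whenever $d_{t-1}=x\in Q$, the adversary draws from $\mathcal G_x$ if a fresh coin with heads probability $1-q$ lands heads. Put $m=\lceil2\ln(2N)/\gamma\rceil$. Then, for every algorithm,*
$$\Pr[d_0,\dots,d_T\in Q]\le\exp\left(-\frac{(1-q)^m}{2N}\left\lfloor \frac Tm\right\rfloor\right).$$

*Proof.* Fix a history ending in $Q$, reset the clock, and condition on the next $m$ coins landing heads. Let $\zeta$ be the exit time from $Q$. The process $(1+\gamma)^{-(t\wedge\zeta)}\Psi(d_{t\wedge\zeta})$, for $t\le m$, is a submartingale. Hence
$$\psi\le N\psi\big(\Pr[\zeta\le m]+(1+\gamma)^{-m}\big).$$
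Since $(1+\gamma)^{-m}\le e^{-\gamma m/2}\le1/(2N)$, the conditional exit probability is at least $1/(2N)$. Apply this to $\lfloor T/m\rfloor$ consecutive blocks. ∎

### 2.2 Warm-Up: Adaptively Chosen Orthonormal Bases

**Theorem 2.2.** *For all large $n$ there are a finite set $\mathcal X\subset\mathbb R^n$ of unit vectors and an adaptive adversary with the following properties. Each of its distributions is uniform on an orthonormal basis, and is $(1-n^{-1/3})$-smooth with respect to the uniform distribution on $\mathcal X$. For $T=n^2$, every algorithm has $\mathrm{disc}=\Omega(\log T)$ with probability at least $1-1/T$.*

*Proof.* Let $k$ be the largest even integer at most $n^{1/3}$, and let
$$\mathcal X=\{(e_i\pm e_j)/\sqrt2:i<j\le k\}\cup\{e_i:k<i\le n\}.$$
In state $x$, the *level* of a coordinate $i\le k$ is the integer $\sqrt2|x_i|$. The adversary sorts these coordinates by level and splits the list into consecutive pairs. Its basis consists of $(e_i\pm e_j)/\sqrt2$ for each pair, together with $e_{k+1},\dots,e_n$. The smoothness parameter is $n/|\mathcal X|\ge1-k^2/n\ge1-n^{-1/3}$.

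Let $\Psi(x)=\sum_{i\le k}6^{\sqrt2|x_i|}$. Let $Q$ consist of the states whose levels are all at most $J=\lfloor\log_6(k/15)\rfloor$. Fix $x\in Q$. For each pair, we add up the changes in $\Psi$ caused by its two vectors under arbitrary signs, and compare the sum with the pair's share of $\Psi$.

- Suppose both levels equal $j\ge1$. One vector raises one level and lowers the other under either sign, changing $\Psi$ by $\frac{25}6\,6^j$. The other changes it by at least $-\frac{10}6\,6^j$. The sum exceeds the share $2\cdot6^j$.
- If both levels are zero, the sum is $20$, which also exceeds the share.
- Suppose the levels differ and the larger is $j$. The sum is at least $-2$ times the share, and hence at least the share minus $6^{j+1}$. Because the list is sorted, each $j$ occurs in this role at most once.

Since $\sum_{j\le J}6^{j+1}\le7.2\cdot6^J\le k/2\le\Psi/2$, the expected change is at least $\Psi/(2n)$. One step from $Q$ leaves $\Psi\le k^2$. Lemma 2.1, with $q=0$ and $\psi=N=k$, shows that some level exceeds $J$ except with probability $\exp(-\Omega(n^{2/3}/\ln n))$. ∎

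### 2.3 The General Framework for Lower Bounds

We now replace pairs by larger groups of coordinates. For $2\le k\le n$, let $\mathcal U_k$ be the uniform distribution on the $k$-sparse vectors of $B^n$: choose a uniform $k$-set $S\subseteq[n]$, and then a uniform point of the unit ball of $\mathbb R^S$. Thus $\mathcal U_n$ is uniform on $B^n$.

Fix real parameters $\ell$ and $\eta$ with $\min\{5,k\}\le\ell\le k$ and $0<\eta\le\ell^{-1/2}$. Put
$$\varrho^2=e^{-\ell/k},\qquad\nu^2=1-\varrho^2,\qquad\sigma_*=\frac{\eta\, e^{-\ell/2}}{2\binom nk}.$$
For a $k$-set $S$ and a unit vector $u\in\mathbb R^S$, define the *slab distribution* $\mathcal D_{S,u}$ as follows.

> - Draw $Y$ uniformly from the ball of radius $\varrho$ in $u^\perp\cap\mathbb R^S$.
> - Independently, with probability $1-q$, draw $\xi$ uniformly from $[-\eta/\sqrt k,\eta/\sqrt k]$. Call this a *thin* draw. Otherwise draw $\xi$ uniformly from $[-\nu,\nu]$.
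> - Output $X=Y+\xi u$.

**Lemma 2.3.** *For some $q\le\min\{3/\ell,3/5\}$, the second moment matrix of $\mathcal D_{S,u}$ is $\varrho^2/(k+1)$ times the identity of $\mathbb R^S$. This distribution is $\sigma_*$-smooth with respect to $\mathcal U_k$, and $\mathbb E|\xi|\le2/\sqrt{k\ell}$.*

We use slabs in two ways. The first gives a steady upward drift, as in the warm-up. The second waits for a run of order $\ell\ln T$ thin draws.

**Proposition 2.4.** *Let $T\ge n^{C_0}$ for a large absolute constant $C_0$. In each case below, some $(\mathcal U_k,\sigma_*)$-adversary forces $\mathrm{disc}>R$ against every algorithm with probability at least $1-\exp(-T^{1/4})$.*

*(a) $\ell\ge\ell_0:=1800^2$, and $R=\sqrt\ell\,\ln(2n/k)/1800$.*

*(b) Either $k=n$ or $k\le n/2$; moreover $\eta^2\ell\ln T\le1$, and $R=\sqrt{\ell\ln T\ln k/(60000k)}\ge1$.*

### 2.4 The General Framework for Upper Bounds

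Our algorithms descend a smoothed version of $\|x\|_\infty$. Fix $a,b>0$, $\kappa\in[n^{-1/2},1]$ and $\chi\in\{0,1\}$. When $\chi=1$, require $b\ge1$ and $a\ge\max\{1,\kappa b\}$. Put $\beta=\kappa a$ and
$$h(z)=\frac{z}{b+a/(\sqrt z+\kappa)},\qquad s(z)=\int_z^1\frac{dy}{h(y)}.$$
Since $z/(b+a/\kappa)\le h(z)\le z/b$, the function $s$ is a decreasing bijection from $(0,\infty)$ to $\mathbb R$. Let $P$ be its inverse, and let $G(y)=\int_y^\infty P$. Define
$$\mathcal L(x,\theta)=\theta+\sum_{i=1}^n\big[G(\theta-x_i)+G(\theta+x_i)\big]+\chi\beta e^{-\theta/\beta}\,\mathbb E_{W\sim\mu}\cosh\frac{\langle x,W\rangle}a,$$
$$F(x)=\min_\theta\mathcal L(x,\theta),\qquad R=5\Big(b\ln(en)+\frac a\kappa\ln(e\kappa^2n)\Big).$$

The function $\mathcal L$ is jointly convex, and $\partial_\theta\mathcal L$ increases strictly from $-\infty$ to $1$. At the minimizer $\theta=\theta(x)$, write
$$p_i^\pm=P(\theta\mp x_i),\qquad\pi=\chi e^{-\theta/\beta}\,\mathbb E_\mu\cosh\frac{\langle x,W\rangle}a,\qquad v=\nabla_x\mathcal L(x,\theta).$$
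With $p=(p^+,p^-)\in\mathbb R^{2n}$, optimality says that $\|p\|_1+\pi=1$.

**Lemma 2.5.** *For every $x$ the following hold.*

*(a) $\|x\|_\infty\le\theta\le F(x)$, $F(0)\le R$, and $\langle v,x\rangle\ge F(x)-R$.*

*(b) There is a matrix $H\succeq0$ with $\operatorname{tr}H\le3\min\{1/b,(\|p\|_2+\kappa)/a\}$ such that*
$$F(x+y)\le F(x)+\langle v,y\rangle+y^\top Hy\quad\text{for all }y\in B^n\text{ with }\|y\|_\infty\le b.$$

*(c) If $F(x)\ge2R$, then $\|p\|_2\le\|v\|_2+\chi\kappa+1/(4\sqrt{2n})$.*

*(d) If $\chi=0$, then $F(x+y)\le F(x)+\|y\|_\infty$ for all $y$.*

**The algorithm.** In state $x=d_{t-1}$, choose $\epsilon_t$ so that $\epsilon_t\langle v,X_t\rangle\le0$.

To analyze it, fix $\delta\in(0,1)$ and put $\tau=\ln(9nT/\delta)$. For a parameter $g>0$, a state $x$ and a distribution of $X$, define
$$\mathsf{Lin}=\tfrac12\,\mathbb E\min\{1,g|\langle v,X\rangle|\},\qquad\mathsf{Quad}=\mathbb E\,e^{gX^\top HX}-1,$$
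$$\mathsf{Err}=\sum_i\mathbb E\big[e^{g|\langle e_i,X\rangle|}\,\mathbb 1(|\langle e_i,X\rangle|>b)\big].$$

**Lemma 2.6.** *Suppose that $gR\ge\tau$ and that every distribution available to the adversary satisfies*

- *$\mathsf{Quad}+\mathsf{Err}\le1$ whenever $F(x)\le2R$;*
- *$\mathsf{Quad}+\mathsf{Err}\le\mathsf{Lin}+1/T$ whenever $2R\le F(x)\le3R$.*

*Then $\mathrm{disc}\le3R$ with probability at least $1-\delta$.*

*Proof.* Let $\Delta$ be the change in $F$ in one round. For $y,z\ge0$ we have $e^{z-y}\le e^z-\frac12\min\{1,y\}$. When $\|X\|_\infty\le b$, combine this with Lemma 2.5(b). Otherwise $\chi=0$, and Lemma 2.5(d) applies. Together these give
$$\mathbb E\,e^{g\Delta}\le1+\mathsf{Quad}+\mathsf{Err}-\mathsf{Lin}.$$
Let $\Phi_t=\exp(g(F(d_t)-2R))$, stopped when $F$ first exceeds $3R$. Then $\Phi_0\le1$ and $\mathbb E\Phi_t\le(1+1/T)\mathbb E\Phi_{t-1}+2$. Hence $\mathbb E\Phi_T\le9T$, and the process stops with probability at most $9Te^{-gR}\le\delta$. ∎

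## 3 Discrepancy on the Euclidean Ball

In this section the base measure is $\mathcal U_n$.

**Theorem 3.1** (Upper bound). *For all $n,T,\sigma,\delta$ there is a deterministic algorithm that, against every $(\mathcal U_n,\sigma)$-adversary, achieves*
$$\mathrm{disc}=O\Big(\sqrt{\min\{n,L\}}\,\big(1+\sqrt{\tau\ln n/n}\,\big)\Big)$$
*with probability at least $1-\delta$.*

For $T\ge n$ and $\delta=T^{-4}$ this is $O(\Gamma_{\rm ball})$. Both of its terms are needed.

**Theorem 3.2** (Lower bound). *Let $T\ge n^C$ and $\sigma\in(0,1]$. Some $(\mathcal U_n,\sigma)$-adversary forces $\mathrm{disc}=\Omega(\sqrt{\min\{n,L\}})$ against every algorithm with probability at least $1-1/T$. If $\sigma\le1/\ln T$ or $n\ge\ln T\ln n$, the same holds with $\Omega(\Gamma_{\rm ball})$.*

### 3.1 From Smoothness to Light Tails

Call a distribution on $B^n$ with $\mathbb E[XX^\top]=cI$ *$r$-light* if, for every unit vector $u$, the variable $z=\langle u,X\rangle$ satisfies
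$$\mathbb E\big[z^2e^{z^2/r^2}\big]\le3c.\tag{1}$$
Every isotropic distribution on $B^n$ is $1$-light.

**Lemma 3.3.** *An isotropic distribution that is $\sigma$-smooth with respect to $\mathcal U_n$ is $r$-light for $r=\min\{1,8\sqrt{L/n}\}$.*

*Proof.* Assume $r<1$, so that $n>64L$. Then $\Pr[\|X\|_2\le1/2]\le2^{-n}/\sigma\le1/2$, which gives $c\ge1/(8n)$.

The event $|z|\le r$ contributes at most $ec$ to (1). For $|z|>r$,
$$z^2e^{z^2/r^2}\le\frac{16}ne^{nz^2/8}\le\frac{16}ne^{nz^2/4-8L}.$$
Under $\mathcal U_n$ we have $\mathbb Ez^{2j}=(2j-1)!!/\prod_{i=1}^j(n+2i)$. These moments are at most those of $N(0,1/n)$, so $\mathbb E_{\mathcal U_n}e^{nz^2/4}\le\sqrt2$. By smoothness, the event $|z|>r$ contributes at most $16\sqrt2\,e^{-7L-1}/n\le0.08c$. ∎

### 3.2 Proof of Theorem 3.1

The theorem follows from Lemma 3.3 and the next lemma.

**Lemma 3.4.** *Against adaptively chosen $r$-light distributions, a deterministic algorithm achieves $\mathrm{disc}=O\big(r(\sqrt n+\sqrt{\tau\ln n})\big)$ with probability at least $1-\delta$.*

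*Proof.* Let $K=1000$, and apply Section 2.4 with
$$\chi=0,\qquad\kappa=n^{-1/2},\qquad a=Kr,\qquad b=Kr\sqrt{\ln(en)+\frac\tau{\ln(en)}},\qquad g=\frac b{Kr^2}.$$
Then $R$ has the required order, $gR\ge\tau$, and $gr\ge1$. We check the two conditions of Lemma 2.6.

By (1), in every direction,
$$\mathbb E[z^2\,\mathbb 1(|z|\le2r)]\ge c-3ce^{-4}\ge c/2.\tag{2}$$
In particular $c\le8r^2$.

For $|z|>b$ we have $e^{g|z|}\le e^{z^2/2r^2}\le b^{-2}e^{-b^2/2r^2}z^2e^{z^2/r^2}$. Therefore
$$\mathsf{Err}\le3cn\,b^{-2}e^{-b^2/2r^2}\le\frac c{32r^2\sqrt n}.\tag{3}$$

Let $\alpha=g\operatorname{tr}H$, so that $\alpha\le3/(Kr^2)$. Diagonalize $H$ and apply Jensen's inequality with weights proportional to its eigenvalues. Using $e^y-1\le ye^y$ and (1), we get
$$\mathsf{Quad}\le\max_{\|u\|_2=1}\mathbb E\big[e^{\alpha\langle u,X\rangle^2}-1\big]\le3\alpha c.\tag{4}$$
Thus $\mathsf{Quad}+\mathsf{Err}\le1$ in every state.

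Now suppose $F(x)\ge2R$. Since $\|p\|_1=1$, we have $\|p\|_2\ge1/\sqrt{2n}$, and Lemma 2.5(c) gives $\|v\|_2\ge\frac34\|p\|_2$. It follows that
$$\|p\|_2+\kappa\le4\|v\|_2\qquad\text{and}\qquad\omega:=\min\{1,2gr\|v\|_2\}\ge n^{-1/2}.$$
Lemma 2.5(b) now gives $\alpha\le6\omega/(Kr^2)$. By (3) and (4),
$$\mathsf{Quad}+\mathsf{Err}\le\Big(\frac{18}K+\frac1{32}\Big)\frac{c\,\omega}{r^2}\le\frac{c\,\omega}{16r^2}.$$
Finally, take $z=\langle v,X\rangle/\|v\|_2$. When $|z|\le2r$ we have $\min\{1,g\|v\|_2|z|\}\ge\omega z^2/(4r^2)$. So (2) gives $\mathsf{Lin}\ge c\,\omega/(16r^2)$. ∎

### 3.3 Proof of Theorem 3.2

We first obtain a constant lower bound from independent uniform vectors, for which $c=1/(n+2)$. Let $\Psi(x)=n+\|x\|_2^2$ and $Q=\{\|x\|_\infty\le1/8\}$. On $Q$ the expected increase of $\Psi$ is at least
$$nc-2\sqrt c\,\|x\|_2\ge\frac14\ge\frac\Psi{8n}.$$
Lemma 2.1, with $\psi=n$, $N=2$ and $q=0$, gives $\mathrm{disc}>1/8$ with the required probability. This settles the case $\sigma>e^{-10}$, where every claimed bound is of constant order.

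For $\sigma\le e^{-10}$, take
$$k=n,\qquad\ell=\min\{n,\tfrac12\ln(1/\sigma)\},\qquad\eta=2\sigma^{3/4}.$$
Then $\sigma_*\ge\sigma$, $\ell\ge\frac13\min\{n,L\}$, and $\eta^2\ell\le2\sigma^{3/2}\ln(1/\sigma)\le\sigma$. Proposition 2.4(a) gives $\Omega(\sqrt\ell)$ when $\ell\ge\ell_0$, and the constant bound covers smaller $\ell$. If $n\ge\ln T\ln n$, this is already $\Omega(\Gamma_{\rm ball})$.

If $\sigma\le1/\ln T$, then $\eta^2\ell\ln T\le1$. Proposition 2.4(b) gives $\Omega(\sqrt{\ell\ln T\ln n/n})$, with the constant bound covering the case $R<1$. The better of the two adversaries proves the theorem. ∎

Taking $\sigma\to0$ here and $r=1$ in Lemma 3.4 gives the rate for isotropy alone stated in Section 1.1.

## 4 Discrepancy on General Domains

In this section the base measure is arbitrary. Let $f(y)=y\ln(1+n/y)$. This function is increasing, subadditive and at most $n$.

**Theorem 4.1** (Upper bound). *For all $n,T,\sigma,\delta$ and $\mu$ there is a deterministic algorithm that, against every $(\mu,\sigma)$-adversary, achieves*
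$$\mathrm{disc}=O\big(\sqrt{\tau\ln n}+\sqrt{f(L)}\big)$$
*with probability at least $1-\delta$.*

For $\delta=T^{-4}$ this is $O(\sqrt{\ln n\,\ln(nT/\sigma)})$, and for $T\ge n$ it is $O(\Gamma)$.

**Theorem 4.2** (Lower bound). *Let $T\ge n^C$ and $\sigma\le1/2$. There are a base measure $\mu$ and a $(\mu,\sigma)$-adversary that forces $\mathrm{disc}=\Omega(\Gamma)$ against every algorithm with probability at least $1-1/T$. If $\sigma\le1/T$, one can take $\mu=\mathcal U_k$ for some $k$.*

### 4.1 Overview of the Existing Approach and Where It Loses

Following [BJM+21], the algorithm of [HRS21] uses the potential $\mathbb E\cosh(\lambda\langle x,W\rangle)$, where $W$ is a coordinate vector or a sample from the base measure. Smoothness then makes $|\langle x,X\rangle|$ small with high probability. Multiplying the linear term by $\langle x,X\rangle$ turns it into a quadratic form, which isotropy evaluates.

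We keep this idea and remove two losses. First, their inequality $y\sinh y\ge|\sinh y|-2$ discards a logarithmic factor, which we retain through the convexity bound $\langle v,x\rangle\ge F(x)-R$. Second, their single parameter $\lambda$ governs the coordinates, the samples from $\mu$ and the failure probability. Here $b$, $\kappa$ and $g$ treat these separately.

### 4.2 Proof of Theorem 4.1

Let $\Lambda=\tau+\ln(1/\sigma)$. Since $f(\Lambda)\le\tau\ln(1+n)+f(L)$, it suffices to achieve $O(\sqrt{\tau\ln n}+\sqrt{f(\Lambda)})$. If $\Lambda>n$, then $f(\Lambda)\ge n\ln2$, and Lemma 3.4 with $r=1$ does so.

Assume $\Lambda\le n$. With $K=1000$, take
$$\chi=1,\qquad\kappa=\sqrt{\frac{\ln(en/\Lambda)}\Lambda},\qquad g=\sqrt{\frac\tau{\ln(en)}},\qquad a=K,\qquad b=Kg.$$
We have $g\ge1$, $g\kappa\le1$ and $n/\Lambda\le\kappa^2n\le(n/\Lambda)^2$. So these parameters meet the requirements of Section 2.4, and
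$$\beta\Lambda\le\frac a\kappa\ln(e\kappa^2n)\le2\beta\Lambda=2K\sqrt{\Lambda\ln(en/\Lambda)}.$$
Hence $R$ has the required order and $R\ge5\beta\Lambda$. Also $gR\ge gb\ln(en)\ge\tau$.

As $b\ge1$, we have $\mathsf{Err}=0$. As $gX^\top HX\le g\operatorname{tr}H\le3/K$, we have
$$\mathsf{Quad}\le2cg\operatorname{tr}H\le6c/K\le1.\tag{5}$$
It remains to check Lemma 2.6 when $2R\le F(x)\le3R$. Write $Z=|\langle v,X\rangle|$, so that $Z\le\|v\|_2$ and $\mathbb EZ^2=c\|v\|_2^2$.

*Case 1: $g\|v\|_2\ge1$.* Here $\min\{1,gZ\}\ge Z^2/\|v\|_2^2$. So $\mathsf{Lin}\ge c/2\ge\mathsf{Quad}$.

*Case 2: $g\|v\|_2<1$.* Here $\mathsf{Lin}=\frac g2\mathbb EZ$. From $Z^2\le\|v\|_2Z$ we get
$$c\|v\|_2\le\mathbb EZ.\tag{6}$$
Since $\pi\le1$ and $\theta\le3R$, we have $\mathbb E_\mu\cosh(\langle x,W\rangle/a)\le e^{3R/\beta}$. Markov's inequality and smoothness give
$$\Pr\big[|\langle x,X\rangle|>4R/\kappa\big]\le2e^{-R/\beta}/\sigma\le2e^{-4\Lambda}.$$
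By Lemma 2.5(a), $\langle v,x\rangle\ge R$ and $\|x\|_2\le3R\sqrt n$. Therefore
$$cR\le c\langle v,x\rangle=\mathbb E\big[\langle v,X\rangle\langle x,X\rangle\big]\le\frac{4R}\kappa\,\mathbb EZ+6R\sqrt n\,\|v\|_2\,e^{-4\Lambda}.$$
Multiply by $g\kappa/R$, and use $\kappa g\|v\|_2\le1$ and $e^{-\Lambda}\le1/(9nT)$. This yields
$$gc\kappa\le4g\,\mathbb EZ+1/T.\tag{7}$$
Parts (b) and (c) of Lemma 2.5 give $\operatorname{tr}H\le3(\|v\|_2+3\kappa)/K$. Combining this with (5), (6) and (7),
$$\mathsf{Quad}\le\frac6K\Big(13g\,\mathbb EZ+\frac3T\Big)\le\mathsf{Lin}+\frac1T.$$
Lemma 2.6 completes the proof. ∎

### 4.3 Proof of Theorem 4.2

Suppose first that $\sigma\le1/T$. Put $L_0=\ln(1/\sigma)$, so that $L_0\ge\ln T\ge C\ln n$ and $f(L_0)\ge f(L)/2$. Call an integer $k\in[2,n]$ *affordable* if $k\ln(en/k)\le L_0/4$. For such a $k$, take $\ell=k$ and $\eta=2\sqrt\sigma$. Then
$$\sigma_*\ge\sqrt\sigma\,e^{-2k\ln(en/k)}\ge\sigma,\qquad\eta^2\ell\ln T\le\sigma L_0^2\le1.$$
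We obtain the two terms of $\Gamma$ separately and use the better construction.

*The term $\sqrt{f(L)}$.* If $n<\ell_0$, this term is $O(1)$ and is absorbed by the other. Otherwise $\ell_0$ is affordable for large $C$. Let $k\ge\ell_0$ be the largest affordable integer. Proposition 2.4(a) forces $\Omega(\sqrt k\ln(en/k))$.

If $k=n$, this suffices because $f\le n$. If $k<n$, then $k+1$ is not affordable, so $k\ln(en/k)\ge L_0/8$. Also $k\le L_0$, so $\ln(en/k)\ge\ln(1+n/L_0)$. Multiplying these inequalities gives $k\ln^2(en/k)\ge f(L_0)/8$.

*The term $\sqrt{\ln T\ln n}$.* If $n\ge\ln^2T$, then $n\ge\ell_0$ for large $C$, and
$$f(L_0)\ge f(\ln T)\ge\tfrac12\ln T\ln n.$$
The preceding construction therefore suffices.

If $n<\ln^2T$, take $k=n$ when $n<16$ and $k=\lfloor n^{1/4}\rfloor$ otherwise. Then $k\le\max\{16,\sqrt{\ln T}\}$, so $k$ is affordable for large $C$. Since $\ln k\ge\frac18\ln n$, Proposition 2.4(b) forces $\Omega(\sqrt{\ln T\ln n})$.

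*Larger $\sigma$.* For any $\sigma\le1/2$, let $T_1=\lceil T^{1/3}\rceil$. After tripling $C$, the argument above applies with horizon $T_1$ and smoothness $\sigma/T_1$. It gives an adversary over some $\mathcal U_k$ that forces $\Omega(\Gamma)$, except with probability $\exp(-T_1^{1/4})$.

Let $\mu$ be the equal mixture of $\mathcal U_k$ and a point mass at the origin. In each round, run that adversary with probability $1/(2T_1)$ and output zero otherwise. The resulting distributions are isotropic and $\sigma$-smooth with respect to $\mu$. By a Chernoff bound, at least $T_1$ rounds are active except with probability $\exp(-\Omega(T^{2/3}))$. The total failure probability is at most $1/T$ for large $C$. ∎

## A Other Related Work

**Oblivious and stochastic inputs.** The self-balancing walk of [ALS21] achieves $O(\log(nT))$ against oblivious adversaries. The optimal $O(\sqrt{\log T})$ is due to [KRR24], and a linear-time algorithm to [AA26]. Altschuler and Tikhomirov [AT26] obtained optimal online Beck–Fiala bounds down to nearly logarithmic sparsity.

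A refinement by Hmadi, as reported in [Wen26, §1.2], gives $O(1)$ discrepancy for fixed vectors of $B^n$ with $\|X_t\|_\infty\le k^{-1/2}$, with failure probability $O(Te^{-\Omega(k/\log^2(ek))})$. Smooth vectors on the ball satisfy $\|X_t\|_\infty=O(\sqrt{\ln(nT/\sigma)/n})$ with high probability. This gives the $O(1)$ entry of Table 1. None of our theorems depends on it.

**Lower bound techniques.** Orthogonal play goes back to Spencer [Spe77], and its connection with curvature to Kohn and Serfaty [KS06]. Guillen and Kobzar [GK26] found a $\sqrt{\log n}$ factor in the long-horizon value of an unrestricted batched Komlós game. The factor $\sqrt{\ln k}$ in Proposition 2.4(b) has the same geometric origin. Waiting for an unlikely block of rounds is the method of [BJSS20, KRR24]. Pairing coordinates of equal discrepancy is familiar from the carpool problem [AAN+98]. The new step here is to make these strategies exactly isotropic at the optimal cost in smoothness.

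**Potentials.** Regularized maxima were used in [ALO15, PV23], and by Wengiel [Wen26] for online inputs with independent coordinates. Bansal and Spencer [BS20] used a related barrier for random sign vectors. Our function $h$ blends the entropy and square-root regularizers, in the spirit of hybrid regularization for bandits [ZLW19]. The last term of $\mathcal L$ is the test-vector potential of [BJM+21, HRS21].

## B Proofs from Section 2

### B.1 Proof of Lemma 2.3

The vector $Y$ has covariance $\varrho^2/(k+1)$ times the identity of $u^\perp\cap\mathbb R^S$. Since $\xi$ is centered and independent of $Y$, we need
$$(1-q)\frac{\eta^2}k+q\nu^2=\frac{3\varrho^2}{k+1}.$$
At $q=0$ the left side is at most $1/(2k)$, while the right side is at least $2/(ek)$. The left side is at least the right side at
$$\bar q=\frac{3\varrho^2}{(k+1)\nu^2}=\frac3{(k+1)(e^{\ell/k}-1)}.$$
We have $\bar q\le3/\ell$. Also $\bar q\le3/5$, because either $\ell\ge5$ or $\ell=k\ge2$. So a suitable $q\le\bar q$ exists. These inequalities also give $\eta^2/k\le\nu^2$, and hence $X\in B^n$.

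Let $V_k$ be the volume of $B^k$. Then
$$\frac{V_k}{V_{k-1}}=\int_{-1}^1(1-y^2)^{(k-1)/2}\,dy\le\int_{\mathbb R}e^{-ky^2/4}\,dy\le\frac4{\sqrt k}.$$
The density of $\xi$ is at most $\sqrt k/(2\eta)$, and that of $Y$ is at most $e^{\ell/2}/V_{k-1}$. The density of $X$ relative to $\mathcal U_k$ is thus at most $2\binom nke^{\ell/2}/\eta=1/\sigma_*$.

Finally, $\nu^2\le\ell/k$ gives $\mathbb E|\xi|\le\eta/(2\sqrt k)+q\nu/2\le2/\sqrt{k\ell}$. ∎

### B.2 Proof of Proposition 2.4

Fix $b$ with $b\sqrt k\ge1$. In state $x$, put $w_i=\cosh(x_i/b)$ and $\Psi_S(x)=\sum_{i\in S}w_i$. Let $u(S,x)$ be the unit vector in the direction of $(\sinh(x_i/b))_{i\in S}$, chosen arbitrarily if that vector is zero.

**Claim B.1.** *Let $X\sim\mathcal D_{S,u(S,x)}$, either unconditioned or conditioned on a thin draw. Then*
$$\mathbb E\min_\pm\Psi_S(x\pm X)-\Psi_S(x)\ge\frac{\|w_S\|_1-\|w_S\|_\infty}{25kb^2}-\frac{\|w_S\|_2\,\mathbb E|\xi|}b.$$

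*Proof.* Let $\phi(y)=e^{-|y|}-1+|y|$. This function is convex, and $\phi(y)\ge y^2/2-|y|^3/6$. The addition formula for $\cosh$ gives
$$\cosh(z+y)\ge\cosh z+y\sinh z+\phi(y)\cosh z.$$
Apply this to each coordinate in $S$. By the choice of $u$, the linear terms sum to at least $-\|w_S\|_2|\xi|/b$.

By Jensen's inequality over $\xi$, the expected remainder in coordinate $i$ is at least $w_i\,\mathbb E\phi(Y_i/b)$. Put $\lambda_i=\mathbb EY_i^2=\varrho^2(1-u_i^2)/(k+1)$. A marginal of a uniform ball satisfies $\mathbb EY_i^4\le3\lambda_i^2$, so $\mathbb E|Y_i|^3\le\lambda_i\sqrt{3/k}$. Hence
$$\mathbb E\phi(Y_i/b)\ge\frac{\lambda_i}{b^2}\Big(\frac12-\frac{\sqrt3}6\Big)\ge\frac{1-u_i^2}{25kb^2}.$$
The claim follows because $\sum_{i\in S}w_iu_i^2\le\|w_S\|_\infty$. ∎

**Part (a).** Take $b=\sqrt\ell/1800\ge1$, $\Psi=\Psi_{[n]}$ and $Q=\{\|x\|_\infty\le R\}$. Relabel the coordinates so that $w_1\ge\dots\ge w_n$. The adversary chooses $S$ uniformly among the $n$ cyclic intervals of length $k$, one for each starting position. It then draws from $\mathcal D_{S,u(S,x)}$. Each coordinate lies in exactly $k$ of the intervals, so the mixture is isotropic. It is $\sigma_*$-smooth by Lemma 2.3.

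On $Q$ we have $w_1\le2n/k$. This gives $(k-1)w_1\le2\Psi$. It also gives $w_1\le2(n-1)\le2(\Psi-w_1)$, so $\Psi-w_1\ge\Psi/3$.

An interval that does not wrap around has its largest weight in its first position, and only $k-1$ intervals wrap. Therefore
$$\sum_S\|w_S\|_\infty\le\Psi+(k-1)w_1\le3\Psi,$$
$$\sum_S\big(\|w_S\|_1-\|w_S\|_\infty\big)\ge(k-1)(\Psi-w_1)\ge\frac{k\Psi}6.$$
Average Claim B.1 over $S$, using $\|w_S\|_2\le\sqrt k\,\|w_S\|_\infty$ and $\mathbb E|\xi|\le2/\sqrt{k\ell}$. The expected increase of $\Psi$ is at least
$$\frac\Psi{150nb^2}-\frac{6\Psi}{nb\sqrt\ell}=\frac\Psi{300nb^2}\ge\frac\Psi{n^2}.$$
One step from $Q$ leaves $\Psi\le en^2$. Lemma 2.1, with $\psi=n$, $N=3n$, $\gamma=n^{-2}$ and a coin that always lands heads, bounds the failure probability by $\exp(-\Omega(T/(n^3\ln n)))$.

**Part (b).** Take $b=R/\ln k$, so that $b\sqrt k\ge\sqrt k/\ln k\ge1$. Let $S_0=[k]$. Each round is independently *active* with probability $k/n$, and in an active round the adversary draws from $\mathcal D_{S_0,u(S_0,x)}$. In other rounds it picks a uniform $k$-subset $S$ of $[n]\setminus S_0$ and draws from a fixed slab distribution on $S$. Each coordinate is used with probability $k/n$, so the mixture is isotropic, and it is $\sigma_*$-smooth.

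Inactive rounds leave the coordinates in $S_0$ unchanged. There are at least $\sqrt T$ active rounds except with probability $e^{-\Omega(T/n)}$. We condition on their positions and apply Lemma 2.1 to them.

Let $\Psi=\Psi_{S_0}$ and $Q=\{\max_{i\le k}|x_i|\le R\}$, and let $\mathcal G_x$ be the law of a thin draw. On $Q$ each weight in $S_0$ is at most $k$, so $\Psi-\|w_{S_0}\|_\infty\ge\Psi/3$ as before. Moreover,
$$75b\sqrt k=75\sqrt{\frac{\ell\ln T}{60000\ln k}}\le\sqrt{\ell\ln T}\le\frac1\eta.$$
By Claim B.1, a thin draw increases $\Psi$ in expectation by at least
$$\frac\Psi{75kb^2}-\frac{\eta\Psi}{2b\sqrt k}\ge\frac\Psi{150kb^2}.$$
One step from $Q$ leaves each coordinate in $S_0$ at most $R+1\le2R$ in absolute value. We may thus take $\psi=k$ and $N=k^2$. The block length is
$$m=\lceil300kb^2\ln(2k^2)\rceil\le1000kb^2\ln k=\frac{\ell\ln T}{60}.$$
Since $q\le\min\{3/\ell,3/5\}$, we have $(1-q)^m\ge e^{-2qm}\ge T^{-1/10}$. The probability of remaining in $Q$ is therefore at most $\exp(-\Omega(T^{2/5}/(n^3\ln T)))$.

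In both parts, the total failure probability is at most $\exp(-T^{1/4})$ for large $C_0$. ∎

### B.3 Proof of Lemma 2.5

Put $R_0=R/5$, and note that $\beta\le a/\kappa\le R_0$. The definitions give $P'=-h(P)$, $G''=h(P)$, and
$$G(y)=\int_0^{P(y)}\frac{z\,dz}{h(z)}\le(b+a/\kappa)P(y)\le R_0P(y).$$
Direct integration gives
$$s(z)=b\ln\frac1z+\frac{2a}\kappa\ln\frac{1+\kappa/\sqrt z}{1+\kappa}.$$
As $\kappa^2n\ge1$, it follows that $s(1/(8n))\le b\ln(8n)+\frac a\kappa\ln(15\kappa^2n)\le3R_0$. Equivalently,
$$P(3R_0)\le\frac1{8n}.\tag{8}$$

**(a)** Each $p_i^\pm$ is at most $1=P(0)$, so $\|x\|_\infty\le\theta\le F(x)$. By (8),
$$F(0)\le\mathcal L(0,3R_0)\le3R_0+R_0/4+\beta\le R.$$
Joint convexity and $\partial_\theta\mathcal L(x,\theta)=0$ give $F(0)\ge F(x)-\langle v,x\rangle$.

**(b)** Keep $\theta$ fixed and move from $x$ to $x+y$. Since $|P'|\le P/b$, each value of $P$ grows by a factor of at most $e$. The function $h$ is increasing, with $h(ez)\le e^{3/2}h(z)$. When $\chi=1$, each $\cosh$ term grows by a factor of at most $e^{1/a}\le e$. The Hessian in $x$ along the segment is therefore at most $e^{3/2}\nabla_x^2\mathcal L(x,\theta)$. Since $F(x+y)\le\mathcal L(x+y,\theta)$, Taylor's theorem gives the inequality with $H=3\nabla_x^2\mathcal L(x,\theta)$.

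We have
$$\tfrac13\operatorname{tr}H\le\sum_{j=1}^{2n}h(p_j)+\frac{\pi\kappa}a.$$
This is at most $1/b$, because $h(z)\le z/b$ and, when $\pi\ne0$, $\kappa/a\le1/b$. It is also at most $(\|p\|_2+\kappa)/a$, because $h(z)\le z(\sqrt z+\kappa)/a$ and $\sum_jp_j^{3/2}\le\|p\|_1^{1/2}\|p\|_2\le\|p\|_2$.

**(c)** We have $F(x)-\theta\le R_0\|p\|_1+\beta\pi\le R_0$. So $F(x)\ge2R$ implies $\theta\ge3R_0$, and (8) gives $\min\{p_i^+,p_i^-\}\le1/(8n)$. Subtracting this minimum from both entries of each pair shows that
$$\|p\|_2\le\|p^+-p^-\|_2+\frac{\sqrt{2n}}{8n}.$$
Finally,
$$v-(p^+-p^-)=\chi\kappa e^{-\theta/\beta}\,\mathbb E_\mu\big[\sinh(\langle x,W\rangle/a)\,W\big],$$
and this vector has norm at most $\kappa\pi\le\chi\kappa$.

**(d)** Evaluate $\mathcal L(x+y,\cdot)$ at $\theta+\|y\|_\infty$, and use that $G$ is decreasing. ∎
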